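# A Phase Transition at $\tau=2$ for Bilinear $\pi$ Learning Without Value Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilinear $\pi$ learning method of Chen, Li and Wang solves an average-reward Markov decision process (MDP) with $\tilde{\mathcal O}(\tau^2t_{mix}^2DU/\epsilon^2)$ samples, provided that $D$ state features and $U$ action features represent both the optimal value function and the optimal state-action distribution. Here $\tau$ measures how far stationary distributions can be from uniform. We ask whether this rate survives when the requirement on the value function is dropped. The answer changes abruptly at $\tau=2$. For large $D,U$ and small $\epsilon$, the minimax sample complexity is $\tilde\Theta(t_{mix}^2DU/\epsilon^2)$ for every fixed $\tau\in(1,2)$, and $\tilde\Theta(t_{mix}^3DU/\epsilon^2)$ for every fixed $\tau>2$. The lower bounds hold for all adaptive algorithms with a generative model.

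## 1 Introduction

Chen, Li and Wang (2018) reduce a large MDP to a small saddle-point problem. They model the optimal value function $v^*$ by $\Phi\tilde v$ and the optimal state-action distribution $\mu^*$ by $\Phi\tilde\mu\Psi^\top$. Their Theorem 4 bounds the loss in average reward after $N$ sampled transitions by

$$\tilde{\mathcal O}\Big(\tau t_{mix}\big(c_\Phi+\sqrt U\big)\sqrt{D/N}\;+\;\tau\,\epsilon_v\;+\;\tau t_{mix}\,\epsilon_\mu\Big).\tag{1}$$

Here $\epsilon_v$ is the $\ell_\infty$ error of the value model, $\epsilon_\mu$ is the $\ell_1$ error of the distribution model, and $c_\Phi$ is a condition number of the features.

The term $\tau\epsilon_v$ can make (1) vacuous. Features that describe exactly where an optimal policy goes, and what it does there, may miss $v^*$ by order $t_{mix}$. Yet the output policy is read from the distribution model alone. We determine the cost of deleting this term.

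**Contributions.** The ergodicity ratio $\tau$, which enters (1) as a prefactor, turns out to decide the exponent of the mixing time.

- For $1<\tau<2$, the value term can be deleted at the cost of a factor $1/(2-\tau)$ in the error. A matching lower bound shows that the resulting sample complexity $t_{mix}^2DU/\epsilon^2$ is optimal.
- For every $\tau>2$, no algorithm can do this. Order $t_{mix}^3DU/\epsilon^2$ samples are necessary and sufficient, up to logarithms. The lower bound, our main result, holds with $\epsilon_\mu=0$ and $c_\Phi\le5$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb 1\{\cdot\}$ for an indicator, and $\|\cdot\|_{1,1}$ for the sum of the absolute entries of a matrix. A *bit* takes values in $\{-1,1\}$, so its law is given by its mean. The symbols $\tilde{\mathcal O},\tilde\Theta$ hide logarithms of $D,U,t_{mix},N,1/\epsilon$, but never of the number of states or actions.

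## 2 Preliminaries

### 2.1 Average-Reward MDP and Assumptions

The MDP has $S$ states, finitely many actions, transition probabilities $P_a(s,s')$ and rewards $r_a(s)\in[0,1]$. One call to the generative model returns $s'\sim P_a(s,\cdot)$ for any chosen $(s,a)$. A stationary policy $\pi$ has stationary distribution $\nu^\pi$ and average reward $\bar v^\pi$. We fix an optimal policy $\pi^*$ and set $\mu^*_{s,a}=\nu^{\pi^*}_s\pi^*_{s,a}$ and $\mathrm{gap}(\pi)=\bar v^{\pi^*}-\bar v^\pi$.

We use the three assumptions of Chen, Li and Wang (2018).

**Assumption 1.** *The columns $\phi_1,\dots,\phi_D$ of $\Phi$ are linearly independent distributions over states. The columns $\psi_1,\dots,\psi_U$ of $\Psi$ are linearly independent distributions over actions.*

**Assumption 2.** *Every stationary policy $\pi$ induces an ergodic chain, and $\tau^{-1/2}\le S\nu^\pi_s\le\tau^{1/2}$ for all $s$.*

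**Assumption 3.** *For all $\pi$ and $s$, $\|(P^\pi)^{t_{mix}}(s,\cdot)-\nu^\pi\|_{\rm TV}\le1/4$.*

The constant $c_\Phi$ is the largest Euclidean norm of a row of $\Phi$, divided by $\lambda_{\min}(\Phi^\top\Phi)$.

### 2.2 Advantage Functions

Assumption 3 implies (Levin and Peres, 2017, Section 4.5)

$$\|(P^\pi)^t(s,\cdot)-\nu^\pi\|_{\rm TV}\le2^{-\lfloor t/t_{mix}\rfloor}.\tag{2}$$

Hence $v^\pi=\sum_{t\ge0}((P^\pi)^tr^\pi-\bar v^\pi\mathbf 1)$ has $\|v^\pi\|_\infty\le2t_{mix}$. The advantage $A^\pi(s,a)=r_a(s)+(P_av^\pi)(s)-v^\pi(s)-\bar v^\pi$ satisfies $|A^\pi|\le5t_{mix}$ and $\sum_a\pi_{s,a}A^\pi(s,a)=0$. Stationarity of $\nu^{\pi'}$ gives the performance difference identity

$$\bar v^{\pi'}-\bar v^\pi=\sum_{s,a}\nu_s^{\pi'}\pi'_{s,a}A^\pi(s,a).\tag{3}$$

### 2.3 Dual Realizability

**Definition 1.** *The MDP is dual-realizable if, for some optimal policy, $\mu^*=\Phi w\Psi^\top$ with $w\in\mathbb R_+^{D\times U}$.*

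Consider all dual-realizable instances, of any size, that satisfy Assumptions 1–3 with at most $D$ state features and $U$ action features. Let $N^*=N^*(D,U,t_{mix},\tau,\epsilon)$ be the least number of calls with which some algorithm returns, on each such instance, a stationary policy with $\mathbf E[\mathrm{gap}(\hat\pi)]\le\epsilon$. The algorithm knows the features, the rewards, $\tau$ and $t_{mix}$.

Without its value term, (1) would give sample complexity $\tilde{\mathcal O}(\tau^2t_{mix}^2DU/\epsilon^2)$ on these instances whenever $c_\Phi$ is bounded.

## 3 Bilinear $\pi$ Learning with Rollouts

This section gives the upper bounds.

### 3.1 The Algorithm

Index the parameters by $k=(i,u)$. For $w$ in the probability simplex, define

$$\mu_w=\Phi w\Psi^\top,\qquad \xi_w(s)=\sum_a\mu_w(s,a),\qquad \rho_w(k\mid s)=\frac{w_k\phi_i(s)}{\xi_w(s)}.$$

At state $s$, the policy $\pi_w$ draws $k=(i,u)\sim\rho_w(\cdot\mid s)$ and plays $a\sim\psi_u$. The *score* of this step is the vector $Z=e_k-\rho_w(\cdot\mid s)$. If $\xi_w(s)=0$, the policy plays a fixed action and $Z=0$.

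The algorithm has two options.

- **Option I** is for $\tau<2$. The set $\mathcal W$ consists of the points of the simplex with $\xi_w\le2/S$, and is assumed nonempty.
- **Option II** is for any $\tau$. The set $\mathcal W$ is the whole simplex.

We discard coordinates that vanish on all of $\mathcal W$. Let $F(w)=-\sum_k\log w_k$, with Bregman divergence $\mathcal B$. Given $T\ge2$, put

$$L=t_{mix}\lceil\log_2(4t_{mix}T)\rceil,\qquad \beta=\sqrt{\frac{DU\log T}{VT}},$$

where $V=36L$ in Option I and $V=9L^2$ in Option II.

---

**Algorithm 1** Bilinear $\pi$ Learning with Rollouts

1. Set $w^1=\operatorname{argmin}_{w\in\mathcal W}F(w)$.
2. For $t=1,\dots,T$:
   - Choose $s_1$ arbitrarily (I), or draw $s_1\sim\xi_{w^t}$ (II).
   - Run $\pi_{w^t}$ for $3L$ steps. Record the states $s_j$, the scores $Z_j$ and the total reward $R$.
   - Set $y^t=\frac RL\sum_{j=L+1}^{2L}S\xi_{w^t}(s_j)Z_j$ (I), or $y^t=RZ_1$ (II).
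   - Set $\Delta^t_k=y^t_k/w^t_k$ and $w^{t+1}=\operatorname{argmax}_{w\in\mathcal W}\{\beta\langle\Delta^t,w\rangle-\mathcal B(w,w^t)\}$.
3. Output $\hat\pi=\pi_{w^t}$ for a uniformly random $t\in[T]$.

---

Option I uses $L$ decisions from each rollout, whereas Option II uses one. This accounts for the factor $t_{mix}$ between them.

### 3.2 Convergence

**Theorem 1 (Upper Bounds).** *Let Assumptions 1–3 hold, and put $N=3LT$ and $\epsilon_\mu=\min_{w\in\mathcal W}\|\mu_w-\mu^*\|_{1,1}$. Then*

$$\mathbf E[\mathrm{gap}(\hat\pi)]\le\begin{cases}\dfrac1{2-\tau}\,\tilde{\mathcal O}\big(t_{mix}\sqrt{DU/N}+t_{mix}\epsilon_\mu\big)&\text{in Option I,}\\[2mm]\tilde{\mathcal O}\big(t_{mix}^{3/2}\sqrt{DU/N}+t_{mix}\epsilon_\mu\big)&\text{in Option II.}\end{cases}$$

In (1), the set that defines $\epsilon_\mu$ bounds $\xi_w$ from below, while Option I bounds it from above. Both errors vanish for a dual-realizable MDP.

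The first lemma is where the number 2 arises. It says that (3) keeps its sign when reweighted by the learner's own stationary distribution.

**Lemma 1.** *Under Assumption 2, every policy $\pi$ satisfies*

$$\sum_{s,a}S\nu^\pi_s\,\mu^*_{s,a}A^\pi(s,a)\ge\sqrt\tau\,(2-\tau)\,\mathrm{gap}(\pi).$$

*Proof.* Let $f(s)=\sum_a\pi^*_{s,a}A^\pi(s,a)$, with positive and negative parts $f_\pm$, and let $X=\langle\nu^{\pi^*},f_+\rangle$. By (3), $\langle\nu^{\pi^*},f_-\rangle=X-\mathrm{gap}(\pi)$. Let $\pi'$ follow $\pi^*$ where $f>0$ and $\pi$ elsewhere. Then

$$\mathrm{gap}(\pi)\ge\bar v^{\pi'}-\bar v^\pi=\langle\nu^{\pi'},f_+\rangle\ge X/\tau.$$

The sum in the lemma is therefore at least

$$\tau^{-1/2}X-\tau^{1/2}\big(X-\mathrm{gap}(\pi)\big)\ge\big(\tau^{1/2}-\tau(\tau^{1/2}-\tau^{-1/2})\big)\mathrm{gap}(\pi)=\sqrt\tau(2-\tau)\,\mathrm{gap}(\pi).\qquad\square$$

The next two lemmas are proved in Appendix A. We write $\mathbf E_t$ for expectation given the rounds before $t$.

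**Lemma 2.** *Let $\chi=2-\tau$ in Option I and $\chi=1$ in Option II. For each $w\in\mathcal W$,*

$$\mathbf E_t\langle\Delta^t,w-w^t\rangle\ge\chi\,\mathrm{gap}(\pi_{w^t})-8t_{mix}\|\mu_w-\mu^*\|_{1,1}-7/T.$$

*Also $\mathbf E_t\|y^t\|_2^2\le V$, and $\|y^t\|_\infty$ is at most $6L$ in Option I and $3L$ in Option II.*

**Lemma 3.** *Suppose that $\beta\|y^t\|_\infty\le1/2$ for all $t$. If $w\in\mathcal W$ and $w\ge w^1/T$, then*

$$\sum_t\langle\Delta^t,w-w^t\rangle\le\frac{DU\log T}\beta+\beta\sum_t\|y^t\|_2^2.$$

*Proof of Theorem 1.* We may assume $4DUL\log T\le T$ in Option I and $4DU\log T\le T$ in Option II, since otherwise the claim follows from $\mathrm{gap}\le1$. Then $\beta\|y^t\|_\infty\le1/2$.

Let $\check w$ attain $\epsilon_\mu$, and apply Lemmas 2 and 3 to $w=(1-1/T)\check w+w^1/T$. This gives

$$\chi\,\mathbf E[\mathrm{gap}(\hat\pi)]\le2\sqrt{\frac{VDU\log T}T}+8t_{mix}\Big(\epsilon_\mu+\frac2T\Big)+\frac7T.$$

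The terms in $1/T$ are at most a constant times the first term. Substituting $V$ and $T=N/(3L)$ finishes the proof. $\square$

## 4 Hard MDPs Using State and Action Features

We first define a small MDP on *types*, and then replace each type by many states that the features cannot tell apart.

### 4.1 Parameters

The construction has two cases.

- **Case (a), any $\tau>1$.** Set $\lambda=\ell=\gamma_1=1$.
- **Case (b), $\tau>2$.** Fix $\lambda\in(2,\min\{4,\tau\})$ with $\sqrt\lambda$ rational, and set $\gamma_h=(\lambda-1)^{1-h}$. Let $\ell$ be the least integer with $\gamma_\ell^2\le1/t_{mix}$. Since $\lambda>2$, we have $\ell=\mathcal O_\tau(\log t_{mix})$.

In both cases fix a rational $p\in(0,1/(2\lambda))$ such that $\sqrt\lambda\,\frac{1-p}{1-\lambda p}<\sqrt\tau$. With $C_0=2^{19}$, set

$$n=\Big\lfloor\frac{t_{mix}}{C_0\ell}\Big\rfloor,\qquad H=n\ell,\qquad m=\Big\lfloor\frac D{4H}\Big\rfloor,\qquad G=mn,$$

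and choose a rational $\sigma\in[50\ell\epsilon/p,\,100\ell\epsilon/p]$.

We assume that $t_{mix}$ is large in terms of $\tau$, that $D\ge t_{mix}$, $U\ge2$, and $\epsilon\le(p/100)\,t_{mix}^{-3/2}$. Then

$$n\ge2,\qquad H=\Theta(t_{mix}),\qquad G\ge\frac D{8\ell},\qquad\sigma\le n^{-3/2}<\frac12.\tag{4}$$

### 4.2 Transitions Between Types

The action set is $[U]$. There are $m$ *lanes* with $H$ positions each. Each lane is cut into $n$ *blocks* of $\ell$ consecutive positions, which have *depths* $1,\dots,\ell$. Block $j\in[G]$ has an unknown key $\theta_j\in[U]^\ell$. The process cycles through three phases.

**Decision.** A decision type consists of a lane, a position, a flag $x\in\{0,1\}$, and one bit for each earlier position. Suppose that action $a$ is played at depth $h$ of block $j$. Let $g=\mathbb 1\{a=\theta_{j,h}\}$ indicate that it is *correct*. The process advances one position and appends a bit of mean

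$$\sigma g\gamma_h\big(x-p\,\mathbb 1\{h<\ell\}\big).\tag{5}$$

Independently, the new flag equals 1 with probability $\lambda p$ if $g=1$ and $h<\ell$, and with probability $p$ otherwise. After position $H$ the process enters the waiting phase, keeping only its $H$ bits.

**Waiting.** Each step is a *readout* with probability $1/H$; otherwise the process keeps waiting. A readout draws $h$ uniformly from $[\ell]$. It then draws a bit $Y$ whose mean is $1/(2n)$ times the sum of the $n$ stored bits of depth $h$, and moves to outcome $Y$.

**Outcome.** Only $Y$ is stored. The reward is $\mathbb 1\{Y=1\}$ in this phase and zero in the other two. With probability $1/H$ per step, the process moves to the first position of a uniform lane, with a Bernoulli$(p)$ flag.

Actions matter only in the decision phase. To keep $c_\Phi$ bounded, waiting and outcome types also carry a *tag* in $[mH]$, which is redrawn uniformly at every step and affects nothing.

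To see the purpose of (5), play a fixed action sequence through a block, with correctness indicators $g_1,\dots,g_\ell$. The expected sum of the block's bits is

$$\sigma p\Big(\sum_{h<\ell}\gamma_hg_hg_{h+1}+\gamma_\ell g_\ell\Big).$$

An isolated correct guess is thus invisible except at the last depth. The condition $\lambda>2$ makes the last depth negligible.

### 4.3 States and Features

Let $\nu^\circ$ be the stationary distribution over types when every action is correct. It is rational and does not depend on $\theta$. Each phase has mass $1/3$. Put $\omega=(3-\lambda^{-1/2})/2\in[1,\sqrt\lambda]$.

Give a decision type $z$ exactly $S\nu^\circ_z/\sqrt\lambda$ states, and any other type $S\omega\nu_z^\circ$ states. These numbers sum to $S$, and they are integers for arbitrarily large $S$. A transition draws the next type as above, and then a uniform state of that type.

Group the states into $4mH\le D$ *classes*: decision states by lane and position, waiting states by tag, and outcome states by $Y$ and tag. Let $\phi_i$ be uniform on class $i$, and let $\psi_u$ be the point mass at action $u$. The classes are known. The keys and the arrangement of types within each class are not.

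**Lemma 4.** *Every such MDP is dual-realizable, satisfies Assumptions 1–3, and has $c_\Phi\le5$. Moreover,*

$$\mathrm{gap}(\pi)\ge\frac{\sigma p}{12\ell G}\sum_{j=1}^G\mathbf P^\pi\big(a\ne\theta_{j,1}\ \big|\ \text{depth 1 of block }j,\ x=1\big).\tag{6}$$

The proof is in Appendix B.

## 5 Sample Complexity

### 5.1 The Phase Transition

**Theorem 2 (Lower Bounds).** *For every $\tau>1$ there are $c_\tau,t_\tau>0$ with the following property. Let $D\ge t_{mix}\ge t_\tau$, $U\ge2$ and $0<\epsilon\le c_\tau t_{mix}^{-3/2}$. Then*

$$\text{(a)}\qquad N^*\ge c_\tau\,\frac{t_{mix}^2DU}{\epsilon^2}.$$

*If $\tau>2$, then also*

$$\text{(b)}\qquad N^*\ge c_\tau\,\frac{t_{mix}^2DU}{\epsilon^2}\cdot\frac{\min\{U,t_{mix}\}}{\log^6t_{mix}}.$$

*Both bounds hold for instances with $c_\Phi\le5$.*

Theorems 1 and 2 together give the minimax rate.

**Corollary 1.** *Fix $\tau>1$. Under the conditions of Theorem 2, and with $U\ge t_{mix}$,*

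$$N^*=\begin{cases}\tilde\Theta\big(t_{mix}^2DU/\epsilon^2\big)&\text{if }\tau<2,\\ \tilde\Theta\big(t_{mix}^3DU/\epsilon^2\big)&\text{if }\tau>2.\end{cases}$$

In particular, the value term cannot be removed from (1) by replacing the prefactor $\tau$ with any other function of $\tau$.

### 5.2 Information in a Forest of Queries

A generative model lets the learner revisit a state. The learner can then hold a hidden flag fixed and defeat the cancellation in (5). We show that this requires branching, and that the total amount of useful branching is small.

We use an idealized *forest experiment*, with $\theta$ uniformly random. Each query plays an action at an existing node, or at a new root in a class of the learner's choice. The type of a root is drawn from $\nu^\circ$ conditioned on its class. The query creates a child according to Section 4.2 and reveals only the child's class. At the end, the learner outputs distributions $q_1,\dots,q_G$ on $[U]$.

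**Lemma 5.** *Draw the keys and the arrangement of types uniformly. For any algorithm making $N$ calls, there is a forest learner making $N$ queries such that*

$$\mathbf E[\mathrm{gap}(\hat\pi)]\ge\frac{\sigma p}{12\ell G}\sum_j\big(1-\mathbf E[q_j(\theta_{j,1})]\big)-o(1).$$

*The $o(1)$ term tends to zero as $S\to\infty$, uniformly over algorithms.*

Cut every edge that leaves an outcome node, so that each new cycle starts at a root. For a node $s$, let $M_s$ count the readouts made at or below $s$. Let $M$ count all readouts. Define

$$c_s=\min\{M_s/n^2,\,1\},\qquad C_s=\sum_{s'\text{ child of }s}c_{s'}.$$

Call a decision node *exposed* if it is a root or if $C_s>2$. The *charge* of block $j$ is

$$J_j=\sum_{s\text{ in block }j}C_s\big(\mathbb 1\{s\text{ exposed}\}+\kappa\big),\qquad\kappa=\frac1U+\gamma_\ell^2+\sigma^2n^2.$$

The next lemma bounds the total charge. The one after it says that a key cannot be learned without a large charge.

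**Lemma 6.** *In every forest, $\sum_jJ_j\le(2+H\kappa)M/n^2$.*

**Lemma 7.** *Let $B=U/(100\sigma^2)$. For every forest learner and every block $j$,*

$$\mathbf E[q_j(\theta_{j,1})]\le\frac1U+\frac18+\mathbf P(J_j>B).$$

Lemmas 5–7 are proved in Appendices C–E.

*Proof of Theorem 2.* Given the past, a query is a readout with probability at most $1/H$. Hence $\mathbf E[M]\le N/H$. Suppose that

$$N\le N_0:=\frac{GUn^2H}{800\sigma^2(2+H\kappa)}.$$

Lemma 6 and Markov's inequality give $\frac1G\sum_j\mathbf P(J_j>B)\le1/8$. Lemma 7 then gives $\frac1G\sum_j\mathbf E[q_j(\theta_{j,1})]\le3/4$. By Lemma 5, for large $S$,

$$\mathbf E[\mathrm{gap}(\hat\pi)]\ge\frac{\sigma p}{48\ell}-o(1)>\epsilon.$$

So the algorithm fails on some instance of the family, and $N^*>N_0$.

It remains to evaluate $N_0$ using (4). In case (a), $n=H$ and $\kappa\le2$, so $N_0=\Omega_\tau(DUH^2/\epsilon^2)$. In case (b), $\kappa\le1/U+2/n$, so $2+H\kappa\le5\ell H/\min\{U,H\}$. Therefore

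$$N_0=\Omega_\tau\Big(\frac{DUH^2\min\{U,H\}}{\ell^6\epsilon^2}\Big).\qquad\square$$

## 6 Related Literatures

The closest work is Chen, Li and Wang (2018), which takes Assumption 2 from Wang (2017). In tabular MDPs that assumption is unnecessary: the optimal rate is $\tilde\Theta(t_{mix}/\epsilon^2)$ per state-action pair (Jin and Sidford, 2021; Wang, Blanchet and Glynn, 2024). Bas-Serrano and Neu (2020) show that, without further conditions, a solution of the reduced saddle-point problem can yield a poor policy. Their example concerns that relaxation rather than all algorithms. Arda and Eryilmaz (2026) prove a lower bound cubic in $t_{mix}$ for estimating a linear critic, which does not bound the cost of finding a good policy. We know of no earlier result in which the ergodicity ratio changes the minimax exponent of the mixing time.

Option II adapts known ideas, and we include it to show that Theorem 2(b) is tight. Ross and Bagnell (2014) combine no-regret updates with rollouts of the current policy. Cheng et al. (2020) express suboptimality as a saddle-point residual at the policy's own value function. The score estimator goes back to Williams (1992), and Lemma 3 is the usual log-barrier analysis (Foster et al., 2016). Lemma 1 resembles gradient domination inequalities (Kakade and Langford, 2002; Bhandari and Russo, 2019; Agarwal et al., 2021). Those need a policy class rich enough for greedy improvement, whereas our $\pi'$ appears only in the proof.

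Hiding types in a large random state space is a standard device (Sekhari et al., 2021; Krishnamurthy, Li and Sekhari, 2025). Li (2026) uses decoy states, with geometrically shrinking rewards, to cancel the signal in rollouts from a reset distribution. The cancellation in (5) is of the same kind. His exponential bounds concern policy realizability, one-sided coverage, and learners that cannot revisit states. Here $\mu^*$ is realizable, all stationary distributions are bounded on both sides, and the learner may branch freely.

## 7 Summary

Bilinear $\pi$ learning can dispense with value realizability and keep its rate when $\tau<2$. When $\tau>2$, doing so costs a full factor of $t_{mix}$ in samples. Both rates are optimal up to logarithms in the range of Corollary 1.

Several cases remain open. At $\tau=2$, our bounds only place the exponent between 2 and 3. For $\tau>2$ they do not match when $U\ll t_{mix}$. The lower bounds also require $\epsilon\lesssim t_{mix}^{-3/2}$, and a number of states at least exponential in $t_{mix}$.

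## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $\pi=\pi_{w^t}$. Let $Q_j(s,a)$ be the expected reward of steps $j,\dots,3L$ given $(s_j,a_j)=(s,a)$, and put

$$A_j(s,a)=Q_j(s,a)-\sum_{a'}\pi_{s,a'}Q_j(s,a').$$

For $j\le2L$, summing the tail of (2) gives $|A_j-A^\pi|\le4t_{mix}2^{-L/t_{mix}}\le1/T$.

Given the trajectory up to $s_j$, the score $Z_j$ has mean zero. Earlier rewards therefore do not contribute to $\mathbf E_t[RZ_j]$, and for $k=(i,u)$,

$$\mathbf E_t[RZ_{j,k}\mid s_j=s]=\rho_{w^t}(k\mid s)\sum_a\psi_u(a)A_j(s,a).$$

All retained coordinates of $w^t$ are positive, so $\xi_{w^t}(s)=0$ implies $\xi_w(s)=0$. It follows that

$$\mathbf E_t\langle\Delta^t,w\rangle=\begin{cases}\frac1L\sum_{j=L+1}^{2L}\sum_{s,a}S\,\mathbf P_t(s_j=s)\,\mu_w(s,a)A_j(s,a)&\text{(I)},\\[1mm]\sum_{s,a}\mu_w(s,a)A_1(s,a)&\text{(II)}.\end{cases}$$

Both expressions vanish at $w=w^t$. In Option II the claimed inequality now follows from (3). In Option I we make three replacements, in order.

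1. Replacing $A_j$ by $A^\pi$ costs at most $2/T$, because $S\xi_w\le2$.
2. Replacing the law of $s_j$ by $\nu^\pi$ costs at most $2\cdot\frac1{4t_{mix}T}\cdot10t_{mix}=5/T$, by (2).
3. Replacing $\mu_w$ by $\mu^*$ costs at most $5\sqrt2\,t_{mix}\|\mu_w-\mu^*\|_{1,1}$, because $S\nu^\pi\le\sqrt2$.

Lemma 1 bounds what remains.

Finally, $\|Z_j\|_\infty\le1$, the conditional mean of $\|Z_j\|_2^2$ is at most 1, and $R\le3L$. This gives the bounds on $y^t$ in Option II. In Option I, the vectors $S\xi_{w^t}(s_j)Z_j$ are martingale differences, so $\mathbf E_t\|y^t\|_2^2\le9\cdot4L$. Also $\|y^t\|_\infty\le3\cdot2L$. $\square$

*Proof of Lemma 3.* Optimality of $w^{t+1}$ gives

$$\beta\langle\Delta^t,w-w^{t+1}\rangle\le\mathcal B(w,w^t)-\mathcal B(w,w^{t+1})-\mathcal B(w^{t+1},w^t).$$

With $x_k=w_k^{t+1}/w_k^t$ and $z_k=\beta y_k^t\in[-\frac12,\frac12]$,

$$\beta\langle\Delta^t,w^{t+1}-w^t\rangle-\mathcal B(w^{t+1},w^t)=\sum_k\big[(z_k-1)(x_k-1)+\log x_k\big]\le\sum_k\big[-z_k-\log(1-z_k)\big]\le\sum_kz_k^2.$$

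Add the two inequalities and sum over $t$. Since $w^1$ minimizes $F$ on $\mathcal W$, we have $\mathcal B(w,w^1)\le F(w)-F(w^1)\le DU\log T$. $\square$

## B Proof of Lemma 4

*Features.* The features have disjoint supports, so Assumption 1 holds. Each value of $Y$ has probability at least $1/4$, and $\omega\le5/4$. In units of $S/(3mH)$, every class thus has size in $[1/4,5/4]$. For these features $c_\Phi$ is the ratio of the largest class size to the smallest, so $c_\Phi\le5$.

*Mixing.* Under every policy the chain is irreducible and has self-loops. From any state, the next readout occurs within expected time $3H$, and hence by time $6H$ with probability at least $1/2$. So at time $6H$ the chain is in outcome $-1$ with probability at least

$$\tfrac12\cdot\tfrac14\cdot(1-1/H)^{6H}\ge2^{-15}.$$

On this event the state is uniform among all states with outcome $-1$. After $6H\cdot2^{16}\le t_{mix}$ steps, the distance to stationarity is therefore at most $(1-2^{-15})^{2^{16}}<1/4$.

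*Stationary distributions.* Under every policy a cycle has mean length $3H$. The stationary mass $\nu^\pi_z$ of a type is its expected number of visits per cycle, divided by $3H$.

Given the past, each bit takes either value with probability in $[\frac{1-\sigma}2,\frac{1+\sigma}2]$. The probabilities of a bit string under two policies thus differ by a factor of at most $e^{3\sigma H}$. The same then holds for the masses of waiting and outcome types.

Given the stored bits, a flag at depth at least 2 equals 1 with probability in $[p,\lambda p]$, and with probability $\lambda p$ under correct play. At depth 1 its law does not depend on the policy. For decision types, therefore,

$$\frac{e^{-3\sigma H}}\lambda\le\frac{\nu^\pi_z}{\nu_z^\circ}\le e^{3\sigma H}\frac{1-p}{1-\lambda p}.$$

For a state $s$ of type $z$, $S\nu_s^\pi$ equals $\nu^\pi_z/\nu^\circ_z$ times $\sqrt\lambda$ in the decision phase, and times $1/\omega\in[\lambda^{-1/2},1]$ otherwise. Every state thus satisfies

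$$\frac{e^{-3\sigma H}}{\sqrt\lambda}\le S\nu_s^\pi\le e^{3\sigma H}\sqrt\lambda\,\frac{1-p}{1-\lambda p}.$$

By (4), $\sigma H\le\ell/\sqrt n$, which tends to zero as $t_{mix}$ grows. The choice of $p$ now gives Assumption 2.

*Optimality.* We have $\bar v^\pi=(1+\mathbf E[Y])/6$, and $\mathbf E[Y]$ is $1/(2H)$ times the expected sum of all bits in a cycle. Hence

$$\bar v^\pi=\frac16+\frac1{12\ell G}\sum_jW_j,$$

where $W_j$ is the expected sum of the bits of block $j$ in a pass through its lane.

Let $x_h$ and $g_h$ be the flags and correctness indicators in that block. Then $\mathbf E[x_1]=p$. For $h<\ell$ we have $\mathbf E[x_{h+1}]=p+(\lambda-1)p\,\mathbf E[g_h]$ and $(\lambda-1)\gamma_{h+1}=\gamma_h$. Thus

$$\sum_h\gamma_h\mathbf E[x_h]=p\sum_h\gamma_h+p\sum_{h<\ell}\gamma_h\mathbf E[g_h].$$

Combining this with (5) gives, for every policy,

$$W_j=\sigma\sum_h\gamma_h\mathbf E[g_hx_h]-\sigma p\sum_{h<\ell}\gamma_h\mathbf E[g_h]=\sigma p\sum_h\gamma_h-\sigma\sum_h\gamma_h\mathbf E[(1-g_h)x_h].$$

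So correct play is optimal, even among policies that see flags and bits. Keeping only $h=1$ in the last sum proves (6).

Let $\pi^*$ play correctly in the decision phase, and play action 1 elsewhere. Both its action and its stationary probability are constant on each class. Hence $\mu^*=\Phi w\Psi^\top$ for some $w\ge0$. $\square$

## C Proof of Lemma 5

The features and rewards depend on neither the keys nor the arrangement. Fix all parameters other than $S$. The number of types is then fixed, and each type has $\Omega(S)$ states.

Call a state *seen* once it has been queried or returned. At most $2N$ states are seen. Given the keys, the history and the types of the seen states, the remaining types are uniformly arranged within each class. This has two consequences.

- A newly queried state has a type whose law is within $o(1)$ of $\nu^\circ$ conditioned on its class.
- A returned state is new with probability $1-o(1)$. If it is new, its name is uniform among the unseen names of its class, whatever its type.

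A forest learner can therefore simulate the algorithm by inventing names for its nodes. The two runs can be coupled to agree with probability $1-o(1)$. The learner outputs as $q_j(a)$ the average of $\hat\pi_{s,a}$ over the class at depth 1 of block $j$.

In the real run, condition on the keys, the history, the seen types and $\hat\pi$. The unseen states of each type form a sample without replacement, of size $\Omega(S)$, from the unseen states of their class. By Chebyshev's inequality, the average of $\hat\pi_{s,a}$ over a type differs from its class average by $o(1)$ in expectation. The same holds for the maximum over the finitely many types and actions.

Every transition lands uniformly within a type. So each probability in (6) is a convex combination of type averages of $1-\hat\pi_{s,\theta_{j,1}}$. The lemma follows from (6). $\square$

## D Proof of Lemma 6

For a decision node $s$, $M_s$ is the sum of $M_{s'}$ over its children, so $C_s\ge c_s$. Telescoping over the forest gives

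$$\sum_{s\text{ decision}}(C_s-c_s)+\sum_{s\text{ decision root}}c_s=\sum_{s'}c_{s'}\le\frac M{n^2}.$$

Here $s'$ ranges over the waiting nodes whose parent is a decision node. The inequality holds because their subtrees are disjoint.

If $C_s>2$, then $C_s\le2(C_s-c_s)$. If $s$ is a root, write $C_s=(C_s-c_s)+c_s$. Hence $\sum_{s\text{ exposed}}C_s\le2M/n^2$.

Finally, $C_s\le M_s/n^2$, and each readout has at most $H$ decision ancestors. So the sum of $C_s$ over all decision nodes is at most $HM/n^2$. $\square$

## E Proof of Lemma 7

Fix $j$ and condition on all other keys.

*Step 1: a stopped experiment with side information.* For a child $s'$ of a node in block $j$, let $b_{s'}$ be the bit appended when $s'$ was created. Call these bits, and the flags of the nodes in block $j$, *hidden*. Form a record that contains:

- the learner's randomness, queries and observations;
- every flag and bit that is not hidden, including all bits drawn at roots;
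- the depth drawn at each readout;
- each hidden bit $b_{s'}$, *disclosed* just after the readout at which $M_{s'}$ reaches $n^2$.

The charge $J_j$ never decreases. Its new value is known as soon as a query turns out to be a readout. Stop the experiment if a readout would make $J_j$ exceed $B$, without carrying out or counting that readout.

Let $\mathbb P_{\theta_j}$ be the law of the stopped record. Let $\mathbb P_0$ be its law when all hidden bits are instead drawn with mean zero. Under $\mathbb P_0$ the hidden flags affect nothing, so $\mathbb P_0$ does not depend on $\theta_j$.

We bound $D_{KL}(\mathbb P_0\|\mathbb P_{\theta_j})$ by the chain rule. Only outcomes $Y$ and disclosures contribute. Every other entry has the same conditional law under both measures.

*Step 2: the posterior.* A readout involves at most one hidden bit. Given the record so far, the likelihood of the hidden bits is therefore proportional to $\prod_{s'}(1+\alpha_{s'}b_{s'})$ for some $\alpha_{s'}\in[-1,1]$.

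One readout changes a log-likelihood ratio by at most $\log(1+2/n)\le2/n$. Before disclosure, then, $|\alpha_{s'}|\le\tanh(M_{s'}/n)\le M_{s'}/n$. After disclosure $c_{s'}=1$. At all times, therefore,

$$|\alpha_{s'}|\le nc_{s'}.\tag{7}$$

Under $\mathbb P_0$, the posterior mean of $b_{s'}$ is $\alpha_{s'}$.

Under $\mathbb P_{\theta_j}$, the prior of a flag depends only on its depth and on the action that created its node, or on the node being a root. Under $\nu^\circ$, a root's flag is independent of its bits. The learner's choices depend only on the record, so they cancel in Bayes' rule. The posterior thus factorizes over groups, each consisting of the flag of a node $s$ and the bits of its children.

Let $s$ have depth $h$, let $s'$ be a child of $s$, and let $g_{s'}$ indicate that the action creating $s'$ was correct. Summing out the flag and the siblings' bits shows that the posterior of $b_{s'}$ is proportional to $(1+\alpha_{s'}b)(1+\delta_{s'}b)$, where

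$$\delta_{s'}=\sigma g_{s'}\gamma_h\big(\bar x-p\,\mathbb 1\{h<\ell\}\big).$$

Here $\bar x$ is the posterior probability that the flag of $s$ is 1, computed from the likelihoods of the siblings of $s'$ alone.

*Step 3: the size of $\delta_{s'}$.* Let $g_s^-$ indicate that $s$ was created by a correct action within block $j$. We claim that, at all times,

$$\delta_{s'}^2\le\Lambda_{s'}:=\sigma^2g_{s'}\big(\mathbb 1\{s\text{ exposed}\}+g^-_s+\gamma_\ell^2+\sigma^2n^2\big),\tag{8}$$

where exposure is evaluated at the end of the stopped run.

Since $|\delta_{s'}|\le\sigma g_{s'}\gamma_h$, this is clear if $s$ is exposed, if $g_s^-=1$, or if $h=\ell$. Otherwise the flag of $s$ has prior mean $p$, and $C_s\le2$ throughout the run. By (5), a sibling $s''$ shifts the log-odds of this flag by at most $\sigma|\alpha_{s''}|/(1-\sigma)\le2\sigma|\alpha_{s''}|$. By (7), the total shift is at most $2\sigma nC_s\le4\sigma n$. The logistic function is $\frac14$-Lipschitz, so $|\bar x-p|\le\sigma n$. This proves (8).

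*Step 4: the divergence.* Drop the subscript $s'$. The two posterior means of the bit are $\alpha$ and $\alpha'=(\alpha+\delta)/(1+\alpha\delta)$. As $|\delta|\le1/2$, they differ by at most $2|\delta|$.

The KL divergence between bits of means $a$ and $a'$ is at most their $\chi^2$ divergence, $(a-a')^2/(1-a'^2)$. For a readout involving this bit, the two means of $Y$ lie in $[-\frac12,\frac12]$ and differ by at most $|\delta|/n$. Such a readout contributes at most $4\delta^2/(3n^2)$. A disclosure contributes at most

$$\frac{(\alpha-\alpha')^2}{1-\alpha'^2}=\frac{\delta^2(1-\alpha^2)}{1-\delta^2}\le\frac43\delta^2.$$

At most $n^2c_{s'}$ readouts involve $b_{s'}$ before its disclosure, and disclosure occurs only if $c_{s'}=1$. With the final values of $c_{s'}$, we obtain

$$D_{KL}(\mathbb P_0\|\mathbb P_{\theta_j})\le\frac83\,\mathbf E_0\sum_{s'}c_{s'}\Lambda_{s'}.$$

Now average over $\theta_j$, holding the record fixed. The indicator $g_{s'}$ averages to $1/U$. The product $g_{s'}g_s^-$ averages to at most $1/U^2$, because its factors concern different coordinates of the key. Therefore

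$$\mathbf E_{\theta_j}D_{KL}(\mathbb P_0\|\mathbb P_{\theta_j})\le\frac{8\sigma^2}{3U}\,\mathbf E_0[J_j]\le\frac{8\sigma^2B}{3U}=\frac2{75}.$$

*Step 5: conclusion.* By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_{\theta_j}$ averages to at most $1/\sqrt{75}<1/8$.

Consider the statistic that equals $q_j(\theta_{j,1})$ if the run is not stopped, and zero otherwise. Averaged over $\theta_j$, its mean is at most $1/U$ under $\mathbb P_0$, and hence at most $1/U+1/8$ under $\mathbb P_{\theta_j}$. The run is stopped exactly when the unstopped run ends with $J_j>B$. Adding the probability of this event, and averaging over the other keys, proves the lemma. $\square$
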